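# Linear Sample Complexity for Tree Metrics via Hyperbolic Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many comparisons of the form "$u$ is closer to $v$ than to $w$" are needed to learn an unknown tree metric on $n$ points? Alon, Avdiukhin, Elboim, Fischer and Yaroslavtsev placed the answer between $\Omega(n)$ and $O(n\log n)$. We close this gap: the VC dimension is at least $2n-6$ and less than $18n$. The proof embeds the tree in the hyperbolic plane, where its unknown topology costs precision but no extra coordinates. We then give a matrix version of the embedding that represents any metric of treewidth $t$ with $2t+3$ coordinates per point. It yields the tight bound $\Theta(nt)$ for every $1\le t\le n-1$. As a consequence, when Steiner nodes are allowed, every nontrivial minor-closed family of graphs has VC dimension either $\Theta(n)$ or $\Theta(n^2)$.

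## 1 Introduction

In contrastive learning, a distance is learned from labeled triplets, each saying which of two items is closer to an anchor. Alon et al. [1] determined the sample complexity of this task for several classes of distances, including Euclidean distances and arbitrary metrics. For tree metrics, the standard model of hierarchies and phylogenies, they proved a lower bound of $\Omega(n)$ and an upper bound of $O(n\log n)$. We know of no later improvement.

The difficulty is the shape of the tree. Once the topology is fixed, each comparison is a linear inequality in $O(n)$ edge lengths. But there are $2^{\Theta(n\log n)}$ topologies, and a union bound over them costs a logarithm.

We avoid this union bound with two ideas from the work of De Sa, Gu, Ré and Sala [7] on hyperbolic embeddings. The first, which builds on Sarkar [16], is that a scaled tree fits in two hyperbolic dimensions if one pays in bits of precision. The second, which underlies their hyperbolic multidimensional scaling, is that applying $\cosh$ makes hyperbolic distances algebraic. Sign-pattern bounds for polynomials depend on the number of variables and on the degree, but not on precision. So for sample complexity, the expensive side of their tradeoff is free, and we obtain the optimal bound $\Theta(n)$.

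Next we turn to graphs of treewidth $t$. These cannot first be approximated by trees, since any fixed distortion can reverse comparisons. Instead, we replace the scale factor on each edge of the construction by a matrix. The resulting embedding has $O(t)$ coordinates per point and a distance formula whose degree does not depend on $t$. This gives the optimal bound $\Theta(nt)$. It also shows that balls in such graphs are halfspaces in $O(t)$ dimensions.

Finally, we find the limits of these bounds. The logarithm returns in online learning, and planar graphs with Steiner nodes are as hard to learn as arbitrary metrics. Table 1 summarizes the results, and Appendix B discusses earlier work.

| Class | Bounds in [1] | VC dimension proved here |
|---|---|---|
| Trees | $\Omega(n)$, $O(n\log n)$ | at least $2n-6$, less than $18n$ |
| Treewidth at most $t$ | not considered | at least $nt/2-1$, less than $9(2t+3)n$ |
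| Planar, with Steiner nodes | not considered | $\Theta(n^2)$ |

*Table 1: Learning a metric on $n$ points from triplets.*

## 2 Background

We fix the geometry, the classes of metrics and the learning model. Throughout, the data points are $[n]=\{1,\dots,n\}$, with $n\ge4$.

**The hyperbolic plane.** In the half-plane model, points are pairs $(z,h)$ with $h>0$, and
$$2\cosh d_H\big((z,h),(z',h')\big)=\frac{(z-z')^2+h^2+h'^2}{hh'}.\tag{1}$$

**Trees and treewidth.** Let $G$ be a finite connected graph with nonnegative edge lengths. A map $\pi:[n]\to V(G)$ *induces* the metric $d(u,v)=d_G(\pi(u),\pi(v))$. We allow zero distances. Vertices outside the image of $\pi$ are *Steiner nodes*, and there may be any number of them.

A *tree decomposition* of $G$ assigns a bag of vertices to each node of a tree. Every edge lies in some bag, and the bags containing any given vertex form a nonempty subtree. The graph has *treewidth* at most $t$ if it has a decomposition with bags of size at most $t+1$. We write $\mathcal D_{n,t}$ for the metrics induced by such graphs. Thus $\mathcal D_{n,1}$ is the class of tree metrics.

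**Tests and comparisons.** A *test* is an inequality
$$\sum_{u<v}c_{uv}\,d(u,v)<\theta$$
with integers $c_{uv}$ and a real threshold $\theta$. Its *size* is $\sum|c_{uv}|$. A *comparison* is a test $d(u,v)-d(u',v')<\theta$. A *triplet* $(u;v,w)$ of distinct points is the comparison $d(u,v)<d(u,w)$. Ties are permitted and count as failing the test.

Given $m$ tests, each metric produces a pass/fail *pattern* in $\{0,1\}^m$. A class $\mathcal D$ *shatters* the tests if it produces all $2^m$ patterns. We write $\mathrm{VC}(\mathcal D)$ for the largest number of triplets that $\mathcal D$ shatters.

**VC dimension and learning.** A learner sees independent labeled triplets from an unknown distribution. With probability $1-\delta$, its error must be within $\varepsilon$ of that of the best metric in the class. For a class of VC dimension $D\ge2$ and $\varepsilon,\delta\le1/100$, the optimal number of samples is
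$$\Theta\!\left(\frac{D+\log(1/\delta)}{\varepsilon}\right)\ \text{(realizable)},\qquad \Theta\!\left(\frac{D+\log(1/\delta)}{\varepsilon^2}\right)\ \text{(agnostic)};\tag{2}$$
see [2, 8, 11]. Empirical risk minimization attains the agnostic bound. In the realizable case, returning any consistent metric loses at most a factor $O(\log(1/\varepsilon))$ [6].

**Sign patterns.** We use Warren's theorem [19]. If $P_1,\dots,P_m$ are real polynomials of degree at most $\Delta$ in $N\le m$ variables, then $(\operatorname{sign}P_i(x))_{i\le m}$ takes at most $(4e\Delta m/N)^N$ values in $\{-1,1\}^m$.

## 3 Combinatorial Constructions for Trees

The argument has two steps:

1. Represent each metric, at every large scale, by a fixed rational function of a few coordinates per point.
2. Count the sign patterns of the polynomials that result.

The following definition records what the second step needs from the first.

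**Definition 3.1.** A *rational model of dimension $r$* for $\mathcal D$ is a pair of polynomials $A,B$ on $\mathbb R^r\times\mathbb R^r$ with the following property. For each $d\in\mathcal D$ there is a constant $C(d)$ such that, for every $\tau\ge1$, some map $f:[n]\to\mathbb R^r$ satisfies
$$A_{uv}>0,\qquad B_{uv}>0,\qquad \left|\log\frac{B_{uv}}{A_{uv}}-\tau\,d(u,v)\right|\le C(d)$$
for all $u\ne v$. Here $A_{uv}=A(f(u),f(v))$ and $B_{uv}=B(f(u),f(v))$.

The polynomials are shared by the whole class. The constant may depend on $d$ in any way, but not on the scale $\tau$.

### 3.1 Sarkar's Construction in the Half-Plane

Root the tree anywhere. By adding edges of length zero, we may assume that the data points are distinct leaves and that each node has at most two children. Label the children of each node with distinct bits.

We write $|a|$ for the number of edges between a node $a$ and the root, and $\rho(a)$ for their total length. If $a$ is a proper ancestor of a leaf $u$, we write $a\prec u$, and $\beta_a(u)\in\{0,1\}$ is the label of the child of $a$ that leads to $u$. Algorithm 1 is a closed-form variant of the construction in [7, 16].

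> **Algorithm 1: Half-plane construction**
>
> 1. **Input:** a rooted tree as above and a scale $\tau$.
> 2. For each data point $u$, set $z_u=\sum_{a\prec u}\beta_a(u)\,3^{-|a|}e^{-\tau\rho(a)}$ and $h_u=e^{-\tau\rho(u)}$.
> 3. **Output:** $f(u)=(z_u,h_u)$.

The difference $z_u-z_v$ is dominated by the term of the lowest common ancestor of $u$ and $v$. Thus formula (1) finds that ancestor without being told the topology.

**Proposition 3.2.** *Tree metrics have a rational model of dimension $2$, with $A=hh'$ and $B=(z-z')^2+h^2+h'^2$.*

### 3.2 Analyzing the Construction

A finite list of tests has finitely many patterns. We can therefore choose one metric for each pattern, and then one scale that works for all of these metrics. At that scale, every test becomes a polynomial inequality.

**Lemma 3.3.** *Suppose $\mathcal D$ has a rational model $(A,B)$ of dimension $r$, and let $N=rn$. On any $m\ge N$ tests of size at most $\kappa$, the class produces at most $(4e\Delta m/N)^N$ patterns, where $\Delta=\kappa\max(\deg A,\deg B)$. If the tests are comparisons, one may take $\Delta=\deg A+\deg B$.*

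Combining this with a lower bound from a caterpillar closes the gap in [1].

**Theorem 3.4.** *Tree metrics satisfy*
$$2n-6\le\mathrm{VC}(\mathcal D_{n,1})<18n.$$
*More generally, they shatter no set of $18n$ comparisons. Their sample complexity is $\Theta((n+\log(1/\delta))/\varepsilon)$ in the realizable case and $\Theta((n+\log(1/\delta))/\varepsilon^2)$ in the agnostic case.*

The proofs are in Appendix C. Two points carry over to the next section:

- The topology can be stored in the digits of the coordinates, so it never has to be enumerated.
- Only the dimension and the degree of the model enter the count.

## 4 Higher-Rank Embeddings

We now allow cycles. A shortest path must still cross each bag between its endpoints, but it has up to $k=t+1$ choices of where to cross. Distances are then min-plus products of $k\times k$ matrices along the decomposition tree. After scaling and exponentiating, they are approximated by ordinary matrix products. Our task is to recover each such product from $O(k)$ numbers stored at its two ends.

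### 4.1 A Matrix Construction

Take a rooted tree decomposition $T$ of $G$ with bags of size at most $k$. Since $G$ is connected, the nonempty bags form a subtree, and we discard the others. For each data point $u$, attach a new leaf, also called $u$, with bag $\{\pi(u)\}$ to a node whose bag contains $\pi(u)$. Duplicate bags until each node has at most two children.

We use $|a|$, $\prec$ and $\beta_a(u)$ as before. List the bag of $a$ as $g_{a,1},\dots,g_{a,k}$, with repetitions if necessary.

> **Algorithm 2: Matrix construction**
>
> 1. **Input:** $G$, $T$, a scale $\tau$ and a small $\eta>0$.
> 2. For each node $b$ with parent $a$, choose an invertible $k\times k$ matrix $W_b$ with
> $$1\le W_b(i,j)\,e^{\tau d_G(g_{b,i},\,g_{a,j})}\le2\quad\text{for all } i,j.$$
> 3. Set $R_{\rm root}=I$, and $R_b=W_bR_a$ for each node $b$ with parent $a$.
> 4. For every node $a$, set $K_a=R_a^{-1}(R_a^{-1})^{\top}$.
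> 5. For each data point $u$, set
> $$z_u=\sum_{a\prec u}\beta_a(u)\,\eta^{|a|},\qquad Z_u=\sum_{a\prec u}\beta_a(u)\,\eta^{|a|}K_a .$$
> 6. Set $p_u=R_u^{\top}e_1$ and $q_u=Z_up_u$.
> 7. **Output:** $f(u)=(p_u,q_u,z_u)\in\mathbb R^{2k+1}$.

Step 2 is possible because invertible matrices are dense.

The vector $p_u$ records the product from $u$ all the way to the root. If $a$ is the lowest common ancestor of $u$ and $v$, then the factor $K_a$ in $p_u^\top K_ap_v$ cancels the unwanted trip from $a$ to the root and back. The quotient $(Z_u-Z_v)/(z_u-z_v)$ tends to this same matrix $K_a$ as $\eta\to0$. Finally, $Z_u$ is only ever applied to $p_u$, so we can store the vector $q_u$ in place of a whole matrix.

**Proposition 4.1.** *The class $\mathcal D_{n,t}$ has a rational model of dimension $2t+3$, with*
$$A=(q^\top p'-p^\top q')(z-z'),\qquad B=(z-z')^2 .$$

### 4.2 Learning with the Embedding

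The degrees of $A$ and $B$ are $3$ and $2$ for every $t$. Hence Lemma 3.3 loses neither a factor $\log n$ nor a factor $\log t$.

**Theorem 4.2.** *For $1\le t\le n-1$,*
$$tn-\binom{t+1}{2}-1\ \le\ \mathrm{VC}(\mathcal D_{n,t})\ <\ 9(2t+3)n .$$
*The upper bound holds for arbitrary comparisons. The sample complexity is given by (2) with $D=\Theta(nt)$.*

Comparisons include the quadruplet queries of [1]. That paper also considers queries with $\nu$ *negatives*. There the label names the nearest of $\nu+1$ candidates to an anchor, and we break ties by index.

**Corollary 4.3.** *The class $\mathcal D_{n,t}$ shatters at most $O(nt\log(\kappa+1))$ tests of size at most $\kappa$. With $\nu$ negatives and fixed $\varepsilon,\delta$, empirical risk minimization needs $O(nt\log(\nu+1))$ samples.*

The model also gives a structural statement about the graphs themselves.

**Corollary 4.4.** *For every connected weighted graph $G$ of treewidth at most $t$, there is a map $\phi:V(G)\to\mathbb R^{4t+7}$ such that every ball of $G$ has the form $\{v:\langle y,\phi(v)\rangle>0\}$ for some vector $y$. Some such graphs require dimension at least $t$.*

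We prove these results in Appendix D.

### 4.3 Limits of the Approach

The logarithm that we removed from the sample complexity is still present in the precision. By the next result, any encoding that preserves all triplets needs $\Omega(t\log n)$ bits per point in the worst case. An online learner, who must predict the labels of adversarially chosen triplets, pays for these bits.

**Proposition 4.5.** *For $1\le t\le n-1$, the class $\mathcal D_{n,t}$ produces $2^{\Theta(nt\log n)}$ patterns on the set of all triplets. Its optimal deterministic online mistake bound is $\Theta(nt\log n)$.*

Among minor-closed families, bounded treewidth is exactly the condition for a linear bound.

**Theorem 4.6.** *Let $\mathcal F$ be a minor-closed family of graphs that contains a graph with an edge. Let $\mathcal D$ be the class of metrics on $[n]$ induced by weighted connected members of $\mathcal F$. If $\mathcal F$ excludes some planar graph, then $\mathrm{VC}(\mathcal D)=\Theta_{\mathcal F}(n)$. Otherwise $\mathrm{VC}(\mathcal D)=\Theta(n^2)$.*

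Both proofs are in Appendix E.

## 5 Conclusion and Future Work

Tree metrics can be learned from linearly many comparisons, even when the topology is unknown. For treewidth $t$, the optimal number is of order $nt$. These bounds concern samples only, and we give no efficient algorithm for fitting the metric. We also leave open the leading constant for trees, the optimal dependence on the number of negatives, and the case of planar graphs without Steiner nodes.

## References

[1] N. Alon, D. Avdiukhin, D. Elboim, O. Fischer and G. Yaroslavtsev. Optimal sample complexity of contrastive learning. *ICLR*, 2024. arXiv:2312.00379.

[2] M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[3] D. Arvanitakis, V. Chatziafratis, Y. Luo and K. Makarychev. Optimal VC dimension of contrastive learning with margin. arXiv:2609.38834, 2026.

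[4] D. Arvanitakis, V. Chatziafratis, Y. Luo and K. Makarychev. Optimal phylogenetic reconstruction from sampled quartets. 2026. (Cited from memory.)

[5] D. Avdiukhin, G. Yaroslavtsev, D. Vainstein, O. Fischer, S. Das and F. Mirza. Tree learning: optimal sample complexity and algorithms. *AAAI*, 2023.

[6] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.

[7] C. De Sa, A. Gu, C. Ré and F. Sala. Representation tradeoffs for hyperbolic embeddings. arXiv:1804.03329, 2018.

[8] A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 1989.

[9] I. Gohberg, T. Kailath and V. Olshevsky. Fast Gaussian elimination with partial pivoting for matrices with displacement structure. *Mathematics of Computation*, 1995.

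[10] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[11] S. Hanneke. The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, 2016.

[12] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 1988.

[13] F. López, B. Pozzetti, S. Trettel, M. Strube and A. Wienhard. Symmetric spaces for graph embeddings: a Finsler–Riemannian approach. *ICML*, 2021.

[14] D. Rawal and S. Vishwanath. Minimax rates for hyperbolic hierarchical learning. arXiv:2601.20047, 2026.

[15] N. Robertson and P. Seymour. Graph minors V: excluding a planar graph. *Journal of Combinatorial Theory, Series B*, 1986.

[16] R. Sarkar. Low distortion Delaunay embedding of trees in hyperbolic plane. *Graph Drawing*, 2011.

[17] D. Speyer and B. Sturmfels. The tropical Grassmannian. *Advances in Geometry*, 2004.

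[18] R. Vandebril, M. Van Barel and N. Mastronardi. *Matrix Computations and Semiseparable Matrices*. Johns Hopkins University Press, 2008.

[19] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 1968.

[20] G. Yuval. An algorithm for finding all shortest paths using $N^{2.81}$ infinite-precision multiplications. *Information Processing Letters*, 1976.

## Appendix A: Glossary of Symbols

| Symbol | Meaning |
|---|---|
| $u,v,w$ | data points in $[n]$ |
| $a,b$ | nodes of a tree or tree decomposition |
| $t$, $k=t+1$ | bounds on the treewidth and the bag size |
| $\ell$ | number of edges on a longest path of the tree or decomposition |
| $\tau$ | scale |
| $\eta$ | ratio between successive levels in Algorithm 2 |
| $A,B$ | polynomials of a rational model |
| $r$, $N=rn$ | coordinates per point and in total |
| $m,\kappa$ | number and size of tests |

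## Appendix B: Related Work

The closest work is that of Alon et al. [1], whose learning model we use. They already apply Warren's theorem to the coordinates of $\ell_p$ embeddings, following a standard route to VC bounds [10]. The gap that they left for learning with a margin is studied in [3].

Linear bounds were known for labels that depend only on the topology of a tree. Avdiukhin et al. [5] treat rooted triplets, which correspond to comparisons in ultrametrics. As we recall it, [4] treats unrooted quartets. Quartets are tests of size four, and we claim no novelty for that case of Corollary 4.3. Comparisons in a general tree metric depend on the topology and the edge lengths together.

Proposition 3.2 is a variant of the scaled embedding of Sarkar [16] and De Sa et al. [7], and we prove it only for completeness. Its algebraic counterpart is the description of tree space as a tropical Grassmannian [17]. Rawal and Vishwanath [14] use hyperbolic embeddings to study the sample complexity of a different task, the prediction of hierarchical targets.

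Algorithm 2 has several classical ingredients. Yuval [20] used exponentiation to turn min-plus products into ordinary ones. Factoring a path product through inverses is familiar from semiseparable matrices [18]. A low-rank matrix divided entrywise by $z_u-z_v$ is called Cauchy-like [9]. The symmetric matrices $Z_u$ can be viewed as boundary points of the Siegel half-space, in which López et al. [13] learn graph embeddings by optimization. To our knowledge, the representation in Proposition 4.1, with one formula for all decomposition trees, is new.

## Appendix C: Proofs for Trees

**Proof of Proposition 3.2.** Run Algorithm 1. Let $u\ne v$ have lowest common ancestor $a$, and put $s=3^{-|a|}e^{-\tau\rho(a)}$.

The proper ancestors of $a$ contribute equally to $z_u$ and $z_v$. The node $a$ contributes $s$ to one of them and $0$ to the other. Since $\rho$ does not decrease down the tree, the nodes below $a$ contribute between $0$ and $s(\frac13+\frac19+\cdots)=s/2$ to each. Therefore
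$$s/2\le|z_u-z_v|\le3s/2 .$$
Also $h_u,h_v\le e^{-\tau\rho(a)}$ and $|a|\le\ell$. Hence
$$\tfrac14\,9^{-\ell}\,e^{-2\tau\rho(a)}\le B_{uv}\le\tfrac{17}4\,e^{-2\tau\rho(a)} .$$
We have $A_{uv}=e^{-\tau(\rho(u)+\rho(v))}$ and $d(u,v)=\rho(u)+\rho(v)-2\rho(a)$. So Definition 3.1 holds with $C(d)=\ell\log9+\log5$. ∎

**Proof of Lemma 3.3.** Write the tests as $L_i(d)<\theta_i$ for $1\le i\le m$. For each pattern $\sigma$ that occurs, choose a metric $d_\sigma\in\mathcal D$ that produces it.

There are finitely many patterns, so there is $\gamma>0$ such that $L_i(d_\sigma)\le\theta_i-2\gamma$ whenever $d_\sigma$ passes test $i$. Whenever it fails, $L_i(d_\sigma)\ge\theta_i$.

Let $C=\max_\sigma C(d_\sigma)$ and fix one $\tau\ge1$ with $\kappa C/\tau<\gamma$. Let $f_\sigma\in\mathbb R^N$ represent $d_\sigma$ at this scale. Define $\hat d_\sigma(u,v)=\tau^{-1}\log(B_{uv}/A_{uv})$, evaluated at $f_\sigma$. Then $|L_i(\hat d_\sigma)-L_i(d_\sigma)|<\gamma$, and so
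$$L_i(\hat d_\sigma)<\theta_i-\gamma\ \text{ if $d_\sigma$ passes test $i$},\qquad L_i(\hat d_\sigma)>\theta_i-\gamma\ \text{ otherwise}.\tag{3}$$

For test $i$, with coefficients $c_{uv}$, define polynomials in the $N$ coordinates by
$$U_i=\prod_{c_{uv}>0}B_{uv}^{\,c_{uv}}\prod_{c_{uv}<0}A_{uv}^{-c_{uv}},\qquad V_i=\prod_{c_{uv}>0}A_{uv}^{\,c_{uv}}\prod_{c_{uv}<0}B_{uv}^{-c_{uv}},$$
$$P_i=e^{\tau(\theta_i-\gamma)}V_i-U_i .$$
They do not depend on $\sigma$, and $\deg P_i\le\Delta$ in both cases of the lemma.

At $f_\sigma$ we have $V_i>0$ and $U_i/V_i=\exp(\tau L_i(\hat d_\sigma))$. By (3), $P_i(f_\sigma)$ is positive if $d_\sigma$ passes test $i$ and negative otherwise. Distinct patterns thus give distinct sign vectors with no zero entries, and Warren's theorem bounds their number. ∎

**Proof of Theorem 3.4.** *Upper bound.* Apply Lemma 3.3 with $N=2n$, $\Delta=4$ and $m=9N$. There are at most $(144e)^N<512^N=2^m$ patterns. Hence no $18n$ comparisons are shattered.

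*Lower bound.* Take a path with nodes at positions $x_1<\dots<x_n$. Hang data point $i$ from the $i$th node by an edge of length $y_i>0$, so that $d(i,j)=y_i+y_j+|x_i-x_j|$ for $i\ne j$. For $2\le i\le n-1$, let
$$\xi_i=(y_{i+1}+x_{i+1})-(y_i+x_i),\qquad \zeta_i=(y_{i-1}-x_{i-1})-(y_i-x_i).$$
These are $2n-4$ independent linear forms in $(x,y)$, and
$$\begin{aligned}
d(i,i+1)-d(i,i-1)&=\xi_i-\zeta_i &&(2\le i\le n-1),\\
d(i,i+2)-d(i,i-2)&=(\xi_i-\zeta_i)+(\xi_{i+1}-\zeta_{i-1})&&(3\le i\le n-2).
\end{aligned}$$

The differences $\xi_i-\zeta_i$ and $\xi_{i+1}-\zeta_{i-1}$ correspond to the edges of two disjoint paths, $\xi_2,\zeta_2,\xi_4,\zeta_4,\dots$ and $\xi_3,\zeta_3,\xi_5,\zeta_5,\dots$. They are therefore independent, and so are the $2n-6$ displayed forms.

All of these forms vanish at $x_i=i$, $y_i=1$. Small perturbations of that point realize every vector of strict signs, so the corresponding triplets are shattered. The sample bounds follow from (2). ∎

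## Appendix D: Proofs for Bounded Treewidth

We first express distances as min-plus products.

**Lemma D.1.** *Let $u=a_0,a_1,\dots,a_j=v$ be the path in $T$ between two data points. Then*
$$d(u,v)=\min\sum_{i=1}^{j}d_G(s_{i-1},s_i),$$
*where the minimum is over all choices of $s_i$ in the bag of $a_i$.*

*Proof.* Necessarily $s_0=\pi(u)$ and $s_j=\pi(v)$. So every sum is at least $d(u,v)$, by the triangle inequality.

Conversely, fix a shortest path $P$ from $\pi(u)$ to $\pi(v)$, and suppose $s_{i-1}$ has been chosen on $P$. The part of $P$ from $s_{i-1}$ onward meets the bags of $a_{i-1}$ and $a_j$. The bags that meet a connected subgraph form a subtree, so this part also meets the bag of $a_i$. Choose $s_i$ in that intersection. The chosen vertices occur in order along $P$, so their sum equals $d(u,v)$. ∎

**Proof of Proposition 4.1.** Fix $\tau$ and run Algorithm 2. For $a\prec u$, let $W_{u\to a}$ be the product of the matrices $W_b$ as $b$ runs from $u$ up to the child of $a$ that leads to $u$. Then $R_u=W_{u\to a}R_a$, so $p_u^\top R_a^{-1}=e_1^\top W_{u\to a}$.

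Let $u\ne v$ have lowest common ancestor $a$, and define
$$M_{uv}=p_u^\top K_ap_v=e_1^\top W_{u\to a}W_{v\to a}^\top e_1 .$$
Expand this product. It has one term for each choice of an index in $\{1,\dots,k\}$ at each interior node of the path from $u$ to $v$, so there are at most $k^\ell$ terms.

By Step 2 and the symmetry of $d_G$, each term lies between $e^{-\tau S}$ and $2^\ell e^{-\tau S}$, where $S$ is the corresponding sum in Lemma D.1. That lemma gives
$$e^{-\tau d(u,v)}\le M_{uv}\le(2k)^\ell e^{-\tau d(u,v)} .\tag{4}$$

Now let $\eta\to0$, keeping $\tau$ fixed. The matrices $K_b$ and the vectors $p_u$ do not depend on $\eta$. In Step 5, the terms from proper ancestors of $a$ are the same for $u$ and $v$. With $\chi=\beta_a(u)-\beta_a(v)\in\{-1,1\}$, we obtain
$$z_u-z_v=\chi\,\eta^{|a|}\big(1+O(\eta)\big),\qquad Z_u-Z_v=\chi\,\eta^{|a|}\big(K_a+O(\eta)\big).$$
In particular, $B_{uv}>0$ for small $\eta$. Since $Z_u$ is symmetric,
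$$\frac{A_{uv}}{B_{uv}}=\frac{q_u^\top p_v-p_u^\top q_v}{z_u-z_v}=\frac{p_u^\top(Z_u-Z_v)\,p_v}{z_u-z_v}\ \longrightarrow\ M_{uv}>0 .$$

There are finitely many pairs. So some $\eta>0$, depending on $\tau$, gives $M_{uv}/2\le A_{uv}/B_{uv}\le2M_{uv}$ for all of them. Then $A_{uv}>0$, and (4) shows that Definition 3.1 holds with $C(d)=\log2+\ell\log(2k)$. This constant does not depend on $\tau$. ∎

**Proof of Theorem 4.2.** *Upper bound.* Apply Lemma 3.3 with $N=(2t+3)n$, $\Delta=5$ and $m=9N$. There are at most $(180e)^N<512^N=2^m$ patterns.

*Lower bound.* Let $G_t$ be the graph on $[n]$ in which $t$ *hubs* are joined to each other and to all remaining vertices. It has treewidth at most $t$: use one bag for each non-hub, consisting of that vertex and all hubs. It has $E=tn-\binom{t+1}2\ge tn/2$ edges.

If all edge lengths lie in $(1,2)$, each edge is a shortest path. Comparing the lengths of two edges with a common endpoint is then a triplet. Choose the $E-1$ triplets given by a spanning tree of the line graph of $G_t$.

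A pattern on these triplets orients the spanning tree. Every orientation of a tree is acyclic, so it extends to a total order of the edges of $G_t$. Lengths in $(1,2)$ can be assigned in that order. Hence the triplets are shattered. ∎

**Proof of Corollary 4.3.** Let $N=(2t+3)n$. If $m\ge N$ tests of size at most $\kappa$ are shattered, Lemma 3.3 gives $2^{m/N}\le12e\kappa\,m/N$. Therefore $m=O(N\log(\kappa+1))$.

The label of a query with $\nu$ negatives is determined by $\nu(\nu+1)$ triplets. On $m\ge N$ labeled queries, the zero-one loss therefore has at most $(20e\,\nu(\nu+1)\,m/N)^N$ patterns. So the loss class has VC dimension $O(N\log(\nu+1))$, and uniform convergence [2] gives the claim. ∎

**Proof of Corollary 4.4.** Place two data points $v,v'$ at each vertex $v$ of $G$, and let $d$ be the induced metric. Choose $\gamma>0$ so that distinct values of $d_G$ differ by at least $2\gamma$. Apply Proposition 4.1 with $\tau>C(d)/\gamma$.

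Every nonempty ball can be written as $\{v:d_G(u,v)\le\lambda\}$, where $\lambda$ is a value of $d_G$. A vertex $v$ belongs to this ball exactly when
$$e^{\tau(\lambda+\gamma)}A_{u'v}-B_{u'v}>0 .$$
For fixed $u$ and $\lambda$, the left side is a linear function of
$$\phi(v)=(p_v,\ q_v,\ z_vp_v,\ z_vq_v,\ 1,\ z_v,\ z_v^2)\in\mathbb R^{4k+3},$$
and $4k+3=4t+7$.

For the lower bound, take $K_{t,2^t}$, which has treewidth at most $t$. Index its large side by the subsets $S$ of its small side. Give the edge between $S$ and $v$ length $1$ if $v\in S$ and length $2$ otherwise. The balls of radius $1$ cut out every subset of the small side. The images of those $t$ vertices must then be linearly independent. ∎

## Appendix E: Proofs of the Limits

**Proof of Proposition 4.5.** There are at most $n^3$ triplets, and $n^3\ge(2t+3)n$. By Lemma 3.3 and Proposition 4.1, they have $2^{O(nt\log n)}$ patterns. The halving algorithm makes at most $\log_2$ of this many mistakes [12]. Both claims therefore follow if an adversary can force $\Omega(nt\log n)$ mistakes.

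Let $t'=\min(t,\lfloor n/2\rfloor)$, and use the graph $G_{t'}$ with lengths in $(1,2)$. At each hub, the $n-t'$ edges to non-hubs can be ordered arbitrarily, independently of the other hubs. Any two of them can be compared by a triplet anchored at that hub.

The adversary builds each order by binary insertion. The $j$th edge has $j$ possible positions among the earlier ones. The adversary asks for a comparison that splits the remaining positions as evenly as possible, and contradicts the learner's prediction. It can do so $\lfloor\log_2j\rfloor$ times, after which it fixes any remaining position.

All answers are consistent with one metric in the class. The number of mistakes is at least
$$t'\sum_{j\le n-t'}\lfloor\log_2j\rfloor=\Omega(nt\log n).\qquad∎$$

**Proof of Theorem 4.6.** Robertson and Seymour [15] proved that the graphs with no minor isomorphic to a fixed planar graph have bounded treewidth. So if $\mathcal F$ excludes a planar graph, Theorem 4.2 gives $\mathrm{VC}(\mathcal D)=O_{\mathcal F}(n)$.

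For the matching lower bound, note that $\mathcal F$ contains a single edge. Put points $1$ and $2$ at its two ends, and each other point at either end. This shatters the $n-2$ triplets $(u;1,2)$.

Now suppose that $\mathcal F$ contains all planar graphs. Every metric on $[n]$ is induced by a weighted complete graph and so lies in $\mathcal D_{n,n-1}$. Hence $\mathrm{VC}(\mathcal D)=O(n^2)$.

For the lower bound, place the data points in order at the vertices of a regular $n$-gon. Draw the segment between every pair, insert a Steiner node at every crossing, and give each edge its Euclidean length. This graph is planar. Each segment is the unique shortest path between its endpoints, and no two segments share an edge.

Changing one edge of each segment by a sufficiently small amount keeps every segment shortest. We can thus perturb all $\binom n2$ distances independently.

Consider the triplets $(i;i-j,i+j)$ with $j\ge1$ and $j<i\le n-j$. Each is a tie before the perturbation. View each triplet as an edge between the two segments it compares. These edges form disjoint paths, so every orientation of them is acyclic and is realized by some perturbation. The triplets are therefore shattered, and their number is
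$$\sum_{1\le j<n/2}(n-2j)=\left\lfloor\frac{(n-1)^2}{4}\right\rfloor .\qquad∎$$
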